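# A Direct Proof of Statistical Robustness in Utility Preference Robust Optimization Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Xu proved that the empirical optimal value of a utility preference robust optimization (PRO) model is statistically robust, and that so is the optimal solution when it is unique. They assume a compact feasible set, a continuous outcome function of polynomial growth, and increasing utilities with a continuous envelope and equicontinuous truncations. Their proof combines a continuity theorem, a uniform Glivenko–Cantelli property and Hampel's theorem. We give a short proof, under the same assumptions on the model, which uses none of the three. It rests on one estimate, obtained from the Arzelà–Ascoli theorem and the variance of a sample mean. The estimate also yields their theorem on uniform consistency over compact sets of distributions. Combined with their coordinate replacement argument, it shows that the optimal value is robust in the Kantorovich metric, uniformly in the sample size and without a Lipschitz condition.

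**Keywords.** PRO, qualitative statistical robustness, quantitative statistical robustness, uniform consistency, bracketing

## 1 Introduction

This paper concerns the maximin problem

$$
\text{(PRO)}\qquad \vartheta(P):=\max_{x\in X}v(x,P),\qquad v(x,P):=\inf_{u\in\mathcal U}\mathbb E_P[u(f(x,\xi))]. \tag{1.1}
$$

Here $X\subset\mathbb R^n$ is nonempty and compact, $f:\mathbb R^n\times\mathbb R^k\to\mathbb R$ is continuous, $\mathcal U$ is a nonempty set of continuous increasing utility functions on $\mathbb R$, and $\xi$ has distribution $P$. The model describes a decision maker whose utility is known only to lie in $\mathcal U$.

In applications, $P$ is replaced by the empirical distribution of data, and the data may come from a perturbation $Q$ of $P$. Statistical robustness asks that the law of the resulting estimator change little when $Q$ is close to $P$. The notion is due to Hampel [5]. Krätschmer, Schied and Zähle [6, 7] adapted it to tail-dependent functionals, and Guo and Xu [3, Theorem 4.1] established it for (PRO). All references to [3] follow the numbering of the version of July 16, 2020.

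The proof in [3] has three stages. The first shows that $\vartheta$ is continuous, using a uniform integrability criterion, Ranga Rao's uniform convergence theorem [10], the continuous mapping theorem and Berge's maximum theorem. The second imports a uniform Glivenko–Cantelli (UGC) property from [6]. The third applies Hampel's theorem, proved there through Strassen's theorem. For a learning model, Guo, Xu and Zhang [4] shorten the first stage by applying Ranga Rao's theorem directly to the loss functions, but they retain the UGC property. Zähle [14] and Krätschmer et al. [8] give local Hampel-type theorems, for which continuity of the functional must still be proved separately.

These arguments first show that the empirical distribution is close to $P$ in a metric on probability measures, and then pass to the objective. We estimate the objective directly. Up to a small error, it depends on finitely many bounded continuous test functions and one tail function. The tail function enters linearly, so taking expectations removes its sampling error altogether. Perturbation and sampling are then controlled by a single inequality.

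The paper contains the following results.

- We prove both parts of [3, Theorem 4.1] under the growth, gauge and equicontinuity assumptions of that theorem (Theorem 4.1). The whole argument consists of Proposition 3.1, Lemma 3.1 and the proof of Theorem 4.1. It needs no uniform higher moment bound, and for the optimal solution it needs uniqueness only at $P$.

- Under the same three assumptions, we show that the optimal value is robust in the Kantorovich metric for all sample sizes at once. We also recover the bound of [3, Theorem 4.2] for uniformly Lipschitz integrands (Theorem 4.2).

- We deduce from the same lemma the uniform consistency theorem [3, Theorem 6.1] for compact sets of distributions (Theorem 5.1).

The tools are classical. Finite approximation of an equicontinuous class underlies Ranga Rao's theorem and the bracketing proof of the Glivenko–Cantelli theorem; see [1] and [11, Chapter 19]. Compactly supported test functions are used in robustness theory in [13]. That a locally uniform first moment estimate suffices for robustness is noted in [14, Theorem 2.1 and Remark 2.3]. Our treatment of maximizers is the usual one for M-estimators [11, Theorem 5.7]. What we contribute is the short route through these ideas to the results of [3].

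Section 2 fixes notation and Section 3 proves the basic estimate. Sections 4 and 5 apply it to robustness and to consistency.

## 2 Problem setup

We write $Ph$ for $\int h\,dP$, and $S(P)$ for the set of optimal solutions of (1.1). For a sample $(\xi^1,\dots,\xi^N)$ with law $Q^{\otimes N}$, let

$$
Q_N:=\frac1N\sum_{i=1}^N\delta_{\xi^i},\qquad \hat\vartheta_N(\xi^1,\dots,\xi^N):=\vartheta(Q_N).
$$

Expectation over this sample is denoted by $\mathbb E_Q$. By $\hat S_N$ we mean any Borel function of the sample with values in $S(Q_N)$. In the setting of [3], it is the unique optimal solution.

The integrands of the model form the class

$$
\mathcal G:=\{u(f(x,\cdot)):x\in X,\ u\in\mathcal U\},
$$

and we put $\mathsf d_{\mathcal G}(R,P):=\sup_{g\in\mathcal G}|Rg-Pg|$. The same notation is used for other classes of functions. Infima and suprema are nonexpansive in the supremum norm. Hence, whenever the optimal values are finite,

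$$
|\vartheta(R)-\vartheta(P)|\le\sup_{x\in X}|v(x,R)-v(x,P)|\le \mathsf d_{\mathcal G}(R,P). \tag{2.1}
$$

For $x\in S(R)$ we have $v(x,R)=\vartheta(R)$, so two applications of (2.1) give

$$
\vartheta(P)-v(x,P)\le 2\,\mathsf d_{\mathcal G}(R,P),\qquad \forall x\in S(R). \tag{2.2}
$$

Both estimators are therefore controlled by $\mathsf d_{\mathcal G}(Q_N,P)$. This quantity is measurable, being a supremum of continuous functions of the sample.

## 3 Convergence of the empirical objective

### 3.1 Metrics and assumptions

The Prokhorov metric is

$$
\mathsf d_{\rm Prok}(\mu,\nu):=\inf\{\epsilon>0:\mu(A)\le\nu(A^\epsilon)+\epsilon\ \text{ for all Borel }A\},
$$

where $A^\epsilon$ is the open $\epsilon$-neighbourhood of $A$. For a continuous $\phi:\mathbb R^k\to[0,\infty)$, let $\mathcal M_k^\phi$ be the set of probability measures $P$ on $\mathbb R^k$ with $P\phi<\infty$. We equip it with the metric

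$$
\mathsf d_\phi(P,Q):=\mathsf d_{\rm Prok}(P,Q)+|P\phi-Q\phi|.
$$

Beyond elementary integration theory, we use two textbook facts.

- If $\mathsf d_{\rm Prok}(P,Q)\to0$, then $Qh\to Ph$ for every bounded continuous $h$ [2, Section 6].
- (Arzelà–Ascoli) A uniformly bounded family of real functions on a compact metric space, equicontinuous at every point, is totally bounded in the supremum norm.

The following hypotheses are Assumptions 3.1 and 3.2 and condition (b) of Proposition 3.1 in [3].

**Assumption 3.1** *There are $\gamma>0$ and a continuous function $\eta$ such that $|f(x,t)|\le\eta(x)(\|t\|^\gamma+1)$ on $X\times\mathbb R^k$.*

**Assumption 3.2** *The function $\psi(s):=\sup_{u\in\mathcal U}|u(s)|$ is a gauge function: it is real-valued, continuous, and at least $1$ outside a compact set.*

**Assumption 3.3** *For each $M>0$, the truncations $u_M:=\max\{\min\{u,M\},-M\}$, $u\in\mathcal U$, are uniformly equicontinuous on $\mathbb R$.*

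As in [3], take $C:=\max\{1,\max_X\eta\}$ and define

$$
r(t):=C(\|t\|^\gamma+1),\qquad \phi(t):=\sup_{u\in\mathcal U}\max\{u(r(t)),\,-u(-r(t))\}. \tag{3.1}
$$

**Proposition 3.1** *Let Assumption 3.1 hold. Then $|g|\le\phi$ for all $g\in\mathcal G$. If Assumption 3.2 also holds, then $\phi$ is real-valued and continuous. If all three assumptions hold, then $\mathcal G$ is equicontinuous at every point.*

**Proof.** For increasing $u$ and $r>0$,

$$
\max\{u(r),-u(-r)\}=\max_{|s|\le r}|u(s)|=\max\{|u(r)|,|u(-r)|\}.
$$

Since $|f(x,t)|\le r(t)$, this gives $|g|\le\phi$. It also gives $\phi(t)=\max\{\psi(r(t)),\psi(-r(t))\}$, which is continuous under Assumption 3.2.

On a closed ball $K$ we have $u(f(x,\cdot))=u_M(f(x,\cdot))$ for any $M>\max_K\phi$. Equicontinuity now follows from Assumption 3.3 and the uniform continuity of $f$ on $X\times K$. ■

For $P\in\mathcal M_k^\phi$, dominated convergence shows that $v(\cdot,P)$ is a finite infimum of continuous functions. It is thus upper semicontinuous, and $S(P)$ is nonempty.

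### 3.2 The basic estimate

The next lemma holds for general $\phi$ and $\mathcal G$.

**Lemma 3.1** *Let $\phi:\mathbb R^k\to[0,\infty)$ be continuous. Let $\mathcal G$ be a class of functions which is equicontinuous at every point and satisfies $|g|\le\phi$ for all $g\in\mathcal G$. For every $P\in\mathcal M_k^\phi$ and $a>0$, there exist $\delta>0$ and $N_0\in\mathbb N$ such that*

$$
\mathsf d_{\mathcal G}(Q,P)\le\mathbb E_Q[\mathsf d_{\mathcal G}(Q_N,P)]\le a
$$

*whenever $Q\in\mathcal M_k^\phi$, $\mathsf d_\phi(P,Q)\le\delta$ and $N\ge N_0$.*

**Proof.** The first inequality holds because $\mathbb E_Q[Q_Ng]=Qg$.

For the second, put $\alpha:=a/5$. By dominated convergence, there is a continuous $\chi:\mathbb R^k\to[0,1]$ with compact support such that $w:=(1-\chi)\phi$ satisfies $Pw\le\alpha$. The functions $\chi g$, $g\in\mathcal G$, are equicontinuous, are bounded by $b:=\max\chi\phi$, and vanish outside a fixed ball. By the Arzelà–Ascoli theorem, they have a finite $\alpha$-net $h_1,\dots,h_m$ in the supremum norm, chosen from among themselves.

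Each $g\in\mathcal G$ then satisfies $|g-h_j|\le\alpha+w$ for some $j$. Consequently

$$
\mathsf d_{\mathcal G}(Q_N,P)\le2\alpha+Pw+Q_Nw+\sum_{j=1}^m|Q_Nh_j-Ph_j|.
$$

Now $\mathbb E_Q[Q_Nw]=Qw$, while $Q_Nh_j$ has mean $Qh_j$ and variance at most $b^2/N$. Taking expectations gives

$$
\mathbb E_Q[\mathsf d_{\mathcal G}(Q_N,P)]\le2\alpha+Pw+Qw+\sum_{j=1}^m|Qh_j-Ph_j|+\frac{mb}{\sqrt N}. \tag{3.2}
$$

The functions $h_j$ and $\chi\phi$ are bounded and continuous. As $\mathsf d_\phi(P,Q)\to0$, we therefore have $Qh_j\to Ph_j$ and $Qw=Q\phi-Q(\chi\phi)\to Pw$. So the right side of (3.2) tends to $2\alpha+2Pw\le4\alpha<a$ as $\mathsf d_\phi(P,Q)\to0$ and $N\to\infty$ jointly. ■

## 4 Statistical robustness

### 4.1 Qualitative statistical robustness

From now on, $\phi$ is given by (3.1) and $\mathcal G$ is the class of Section 2.

**Theorem 4.1 (Statistical robustness of (PRO))** *Let Assumptions 3.1–3.3 hold, and let $P\in\mathcal M_k^\phi$ and $\epsilon>0$.*

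*(i) There exist $\delta>0$ and $N_0\in\mathbb N$ such that, for all $N\ge N_0$,*

$$
Q\in\mathcal M_k^\phi,\ \mathsf d_\phi(P,Q)\le\delta\ \Longrightarrow\ \mathsf d_{\rm Prok}\big(P^{\otimes N}\circ\hat\vartheta_N^{-1},\,Q^{\otimes N}\circ\hat\vartheta_N^{-1}\big)\le\epsilon.
$$

*(ii) If $S(P)$ is a singleton $\{x^*\}$, then there exist $\delta>0$ and $N_0\in\mathbb N$ such that, for all $N\ge N_0$,*

$$
Q\in\mathcal M_k^\phi,\ \mathsf d_\phi(P,Q)\le\delta\ \Longrightarrow\ \mathsf d_{\rm Prok}\big(P^{\otimes N}\circ\hat S_N^{-1},\,Q^{\otimes N}\circ\hat S_N^{-1}\big)\le\epsilon.
$$

**Proof.** We treat the two parts together. The estimator $\hat\vartheta_N$ is continuous, hence Borel, by (2.1) and the equicontinuity of $\mathcal G$. Let $B$ be the open ball of radius $\epsilon/2$ centred at $\vartheta(P)$ in Part (i), and at $x^*$ in Part (ii).

There is $\tau>0$ such that the estimator lies in $B$ whenever $\mathsf d_{\mathcal G}(Q_N,P)<\tau$. In Part (i), take $\tau=\epsilon/2$ and use (2.1). In Part (ii), the set $X\setminus B$ is compact and contains no maximizer of the upper semicontinuous function $v(\cdot,P)$. Hence $v(\cdot,P)\le\vartheta(P)-2\tau$ on $X\setminus B$ for some $\tau>0$, and (2.2) applies.

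By Proposition 3.1, we may take $\delta$ and $N_0$ from Lemma 3.1 with $a=\epsilon\tau$. For $N\ge N_0$ and $\mathsf d_\phi(P,Q)\le\delta$, Markov's inequality gives

$$
Q^{\otimes N}\big[\mathsf d_{\mathcal G}(Q_N,P)\ge\tau\big]\le\epsilon.
$$

This includes the case $Q=P$. So the laws $\mu$ and $\nu$ of the estimator under $P^{\otimes N}$ and $Q^{\otimes N}$ both give $B$ mass at least $1-\epsilon$.

Let $A$ be a Borel set. If $A$ misses $B$, then $\mu(A)\le\epsilon$. If $A$ meets $B$, then $B\subset A^\epsilon$, so $\nu(A^\epsilon)+\epsilon\ge1$. In both cases $\mu(A)\le\nu(A^\epsilon)+\epsilon$, and thus $\mathsf d_{\rm Prok}(\mu,\nu)\le\epsilon$. ■

Three comments relate this statement to [3, Theorem 4.1].

First, that theorem restricts $P$ and $Q$ to a subset of

$$
\mathcal M_{k,\kappa}^{\phi^p}:=\{P:P(\phi^p)\le\kappa\},\qquad p>1,\ \kappa>0.
$$

Since $\phi\le1+\phi^p$, this set lies in $\mathcal M_k^\phi$, so Theorem 4.1 contains the original statement. The moment bound could also be removed by combining the continuity theorem of [3] with [8, Theorem 2.6]. In the present proof it never arises.

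Second, Part (ii) in [3] assumes that $S(Q)$ and $S(Q_N)$ are singletons for all admissible $Q$. We need uniqueness only at $P$. It is also enough that $\hat S_N$ be optimal almost surely under $P^{\otimes N}$ and $Q^{\otimes N}$.

Third, the proof in [3] invokes the UGC property of $(\mathcal M_{k,\kappa}^{\phi^p},\mathsf d_\phi)$, namely that $\mathsf d_\phi(P_N,P)\to0$ in probability uniformly over this set. Assumptions 3.1–3.3 allow bounded utilities, and for these the property can fail.

**Example 4.1** Let $k=1$, $f(x,t)=t$, $\mathcal U=\{2\tanh\}$ and $\kappa=2^p$. The three assumptions hold and $\phi\le2$, so $\mathcal M_{1,\kappa}^{\phi^p}$ contains every distribution on $\mathbb R$. Let $P$ be uniform on $\{1,\dots,2N\}$, and let $A$ be the set of atoms missed by a sample of size $N$. Then $P(A)\ge1/2$ and $P_N(A^\epsilon)=0$ for $\epsilon\le1$. Hence $\mathsf d_\phi(P,P_N)\ge1/2$ almost surely.

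The example does not affect the conclusion of [3, Theorem 4.1], which is local in $P$. Our proof covers this case because the cutoff $\chi$ is chosen after $P$ has been fixed.

### 4.2 Quantitative statistical robustness

The Kantorovich metric $\mathsf d_K(\mu,\nu)$ is the supremum of $|\mu h-\nu h|$ over all $1$-Lipschitz functions $h$ integrable under both measures. The next proof uses the coordinate replacement argument of [3, Lemma 4.1], with the Euclidean distance replaced by

$$
\rho(s,t):=\sup_{g\in\mathcal G}|g(s)-g(t)|.
$$

A one-sided version of $\rho$ is used for deterministic stability bounds in [9]. Robustness bounds in Fortet–Mourier metrics are given for risk measures in [12].

**Theorem 4.2 (Robustness in the Kantorovich metric)** *Let Assumptions 3.1 and 3.2 hold. For $P,Q\in\mathcal M_k^\phi$, put*

$$
D(P,Q):=\sup_{N\ge1}\mathsf d_K\big(P^{\otimes N}\circ\hat\vartheta_N^{-1},\,Q^{\otimes N}\circ\hat\vartheta_N^{-1}\big).
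$$

*(i) If every $g\in\mathcal G$ is Lipschitz with a common modulus $L>0$, then $D(P,Q)\le L\,\mathsf d_K(P,Q)$.*

*(ii) If Assumption 3.3 holds, then for each fixed $P$ we have $D(P,Q)\to0$ as $\mathsf d_\phi(P,Q)\to0$.*

**Proof.** In both cases $\mathcal G$ is equicontinuous at every point. The same is therefore true of

$$
\mathcal H:=\{h:h(0)=0,\ |h(s)-h(t)|\le\rho(s,t)\ \text{ for all }s,t\},
$$

and every $h\in\mathcal H$ satisfies $|h|\le\phi+\phi(0)$.

Let $\zeta:\mathbb R\to\mathbb R$ be $1$-Lipschitz and put $F:=\zeta\circ\hat\vartheta_N$. By (2.1),

$$
|F(s^1,\dots,s^N)-F(t^1,\dots,t^N)|\le\frac1N\sum_{i=1}^N\rho(s^i,t^i).
$$

So $F$ is continuous, and it is integrable under every product of $N$ factors each equal to $P$ or $Q$. As a function of any one coordinate, $NF$ differs by a constant from a member of $\mathcal H$. By Fubini's theorem, changing one factor from $P$ to $Q$ changes the integral of $F$ by at most $\mathsf d_{\mathcal H}(P,Q)/N$. Changing all $N$ factors in turn gives

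$$
D(P,Q)\le\mathsf d_{\mathcal H}(P,Q).
$$

In Part (i), the members of $\mathcal H$ are $L$-Lipschitz, so $\mathsf d_{\mathcal H}\le L\,\mathsf d_K$. In Part (ii), apply Lemma 3.1 to $\mathcal H$ with the envelope $\phi+\phi(0)$, which defines the same metric space as $\phi$. ■

Part (i) is [3, Theorem 4.2]. Part (ii) shows that one may take $N_0=1$ in Theorem 4.1 (i). Indeed, testing with $(\epsilon-\operatorname{dist}(\cdot,A))^+$ gives $\epsilon\mu(A)\le\epsilon\nu(A^\epsilon)+\mathsf d_K(\mu,\nu)$, so $\mathsf d_{\rm Prok}^2\le\mathsf d_K$.

### 4.3 Special cases

When $X$ is a singleton, Theorems 4.1 and 4.2 apply to the worst case utility problem. When $\mathcal U$ contains only the identity, Assumptions 3.2 and 3.3 hold automatically and $\phi=r$. The theorems then apply to the stochastic program $\max_{x\in X}\mathbb E_P[f(x,\xi)]$ under Assumption 3.1. These two cases give [3, Corollaries 4.1 and 4.2].

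## 5 Uniform consistency

Compactness turns the local estimate of Lemma 3.1 into a uniform one.

**Theorem 5.1 (Uniform consistency)** *Let Assumption 3.1 hold. Suppose that $\phi$ is real-valued and continuous, and that $\mathcal G$ is equicontinuous at every point. Let $\mathcal M$ be a compact subset of $(\mathcal M_k^\phi,\mathsf d_\phi)$.*

*(i) For each $P\in\mathcal M_k^\phi$, we have $\mathsf d_{\mathcal G}(Q,P)\to0$ as $\mathsf d_\phi(P,Q)\to0$. Hence $v(\cdot,Q)\to v(\cdot,P)$ uniformly on $X$, and $\vartheta(Q)\to\vartheta(P)$.*

*(ii) For all $\epsilon,\delta>0$, there is $N_0$ such that, for every $P\in\mathcal M$ and $N\ge N_0$, the event $\{\mathsf d_{\mathcal G}(P_N,P)<\delta\}$ has $P^{\otimes N}$-probability at least $1-\epsilon$. On this event,*

$$
|\vartheta(P_N)-\vartheta(P)|\le\sup_{x\in X}|v(x,P_N)-v(x,P)|<\delta.
$$

*(iii) Suppose also that there is $\beta>0$ with $\vartheta(P)-v(x,P)\ge\beta\operatorname{dist}(x,S(P))^2$ for all $x\in X$ and $P\in\mathcal M$. Then, on the same event,*

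$$
\sup_{x\in S(P_N)}\operatorname{dist}(x,S(P))\le\sqrt{2\delta/\beta}.
$$

**Proof.** Part (i). This follows from Lemma 3.1 and (2.1).

Part (ii). By Markov's inequality and (2.1), it suffices to prove that $\sup_{P\in\mathcal M}\mathbb E_P[\mathsf d_{\mathcal G}(P_N,P)]\to0$. If this fails, there are $N_l\to\infty$ and $Q^l\in\mathcal M$ along which the expectation stays bounded away from zero. Passing to a subsequence, we may assume that $Q^l$ converges to some $P\in\mathcal M$. Lemma 3.1 then gives the contradiction

$$
\mathbb E_{Q^l}\big[\mathsf d_{\mathcal G}(Q^l_{N_l},Q^l)\big]\le\mathbb E_{Q^l}\big[\mathsf d_{\mathcal G}(Q^l_{N_l},P)\big]+\mathsf d_{\mathcal G}(P,Q^l)\to0.
$$

Part (iii). For $x\in S(P_N)$, the growth condition and (2.2) give $\beta\operatorname{dist}(x,S(P))^2\le2\delta$. ■

**Remark 5.1** In place of equicontinuity, [3, Theorem 6.1] assumes that for each $M>0$ the integrals of the functions $u_M(f(x,\cdot))$ converge uniformly in $(x,u)$ along weakly convergent sequences of distributions. This implies our hypothesis. Given $t_l\to t$, apply it to $\delta_{t_l}\to\delta_t$ with $M>\sup_l\phi(t_l)$. The truncation is inactive at these points, so $\sup_{g\in\mathcal G}|g(t_l)-g(t)|\to0$. Theorem 5.1 therefore contains [3, Theorem 6.1].
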